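# A Short Convergence Proof for the Proximal-Based Parallel Decomposition Methods

Claude

*Autonomous unpublished manuscript*

Ma, Ni, Zhu, and Yu enlarged the parameter ranges of two parallel decomposition methods for linearly constrained separable convex programs. We give one short, self-contained proof of their convergence theorem for both methods, in the original setting: finite dimensions, exactly solved subproblems, and at least one primal-dual solution. Comparing two consecutive iterates with an intermediate point shows that a step from a nonsolution reduces the distance to every solution. The limit is then the point of the closed orbit nearest to a given solution. The proof needs no estimate of cross terms, no coupled metric, and no theory of the proximal point algorithm.

## 1. Introduction

We are concerned with the separable convex program

$$
\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1}
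$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^p\to\mathbb R$ are convex, the sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^p$ are nonempty, closed, and convex, and $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$.

He and Yuan [1] studied two multiplier methods for (1) whose $x$- and $y$-subproblems can be solved simultaneously. Fix $\beta,r,s>0$ and put $\tilde\lambda^k=\lambda^k-\beta(Ax^k+By^k-b)$. The first parallel decomposition method (FPDM), which extends the method of Chen and Teboulle [2], computes

$$
\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\ f(x)-(\tilde\lambda^k)^TAx+\frac r2\|x-x^k\|^2,\\
y^{k+1}&=\arg\min_{y\in\mathcal Y}\ g(y)-(\tilde\lambda^k)^TBy+\frac s2\|y-y^k\|^2.
\end{aligned} \tag{2}
$$

The second (SPDM) computes

$$
\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\ f(x)+\frac\beta2\Big\|Ax+By^k-b-\frac{\lambda^k}\beta\Big\|^2+\frac r2\|x-x^k\|^2,\\
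y^{k+1}&=\arg\min_{y\in\mathcal Y}\ g(y)+\frac\beta2\Big\|Ax^k+By-b-\frac{\lambda^k}\beta\Big\|^2+\frac s2\|y-y^k\|^2.
\end{aligned} \tag{3}
$$

Both then set $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b)$. Using the spectral norm for matrices, define $u\ge0$ by

$$
u^2=\begin{cases}
\dfrac{\beta\|A^TA\|}{r}+\dfrac{\beta\|B^TB\|}{s}&\text{for the FPDM},\\[3mm]
\dfrac{\beta\|A^TA\|}{r+\beta\|A^TA\|}+\dfrac{\beta\|B^TB\|}{s+\beta\|B^TB\|}&\text{for the SPDM}.
\end{cases} \tag{4}
$$

The conditions of [1] require each summand in (4) to be less than $1/2$. The main theorem of Ma, Ni, Zhu, and Yu [3, Theorem 8] restricts only the sum: if $0<u<1$ and a primal-dual solution exists, then the iterates converge to one.

Earlier proofs of such results follow two main routes. The first, taken in [3] and, for several blocks, by Deng et al. [4], derives a distance inequality containing a primal-dual cross term. That term is bounded by weighted Cauchy–Schwarz inequalities, and the passage to the limit is left to the theory of Fejér monotone sequences.

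The second route gives the shortest arguments known to us, and it consists in recognizing another algorithm. Becker [5] writes the Chen–Teboulle method as the proximal point algorithm in a metric that couples the variables, and Börgens and Kanzow [6] do the same for a regularized Jacobi method. Convergence is then inherited from the theory of maximal monotone operators [7]. Similarly, Ma [8] identifies the FPDM with a proximal augmented Lagrangian method, and obtains the range $u^2<4/3$ from a theorem of He, Ma, and Yuan [9].

We give a direct proof with the following features.

- (i) Both methods are treated at once, in the block-diagonal norm supplied by their own subproblems. The decrease of the squared distance to a point is an affine function of that point. We evaluate it at $(x^{k+1},y^{k+1},\tilde\lambda^k)$, where no cross term appears.
- (ii) The limit is located by minimizing a distance over the closure of the orbit. We need not sum inequalities, show that the steps vanish, or pass to the limit in a variational inequality.
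- (iii) A few more lines recover the contraction inequalities of [3], with one misprint corrected, and the known optimal range $u^2<4/3$.

The ideas behind (i) and (ii) are classical. The predictor $\tilde\lambda^k$ comes from [2]. Comparison with an intermediate point underlies the hybrid proximal extragradient method of Solodov and Svaiter [10], and Solodov [11] placed the Chen–Teboulle method in that framework. The argument in (ii) proves the convergence principle for a paracontraction [12] in the manner of LaSalle's invariance principle [13]. Our contribution is the short proof obtained by combining them.

Section 2 fixes the notation, and Section 3 proves the theorem. Section 4, which is not needed for that proof, contains the consequences in (iii). Section 5 concludes.

## 2. Preliminaries

### 2.1. Characterization of the Solutions

Write $z=(x,y)$, $\mu=(z,\lambda)$, and $M=(A\ \ B)$. Let $\theta(z)=f(x)+g(y)$ on $\mathcal X\times\mathcal Y$ and $\theta=+\infty$ elsewhere. This function is closed, proper, and convex. The set of primal-dual solutions of (1) is

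$$
\Omega^*=\{(z^*,\lambda^*)\mid M^T\lambda^*\in\partial\theta(z^*),\ Mz^*=b\}. \tag{5}
$$

Since $f$ and $g$ are finite, $\partial\theta$ is the sum of $\partial f\times\partial g$ and the normal cone of $\mathcal X\times\mathcal Y$ [14, Theorem 23.8]. Thus $\Omega^*$ is exactly the solution set of the variational inequality in [3, (9)]. We assume that $\Omega^*\neq\emptyset$. This is tacit in [3] and is necessary for the conclusion.

Adding two subgradient inequalities gives the usual monotonicity property:

$$
(z_1-z_2)^T(\xi_1-\xi_2)\ge0\qquad\text{if }\xi_1\in\partial\theta(z_1),\ \xi_2\in\partial\theta(z_2). \tag{6}
$$

### 2.2. A Common Form of the Two Methods

Let $R=rI$ and $S=sI$ for the FPDM, and let $R=rI+\beta A^TA$ and $S=sI+\beta B^TB$ for the SPDM. These are the Hessians of the quadratic terms in (2) and (3). The matrices

$$
D=\operatorname{diag}(R,S),\qquad G=\operatorname{diag}(R,S,\beta^{-1}I)
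$$

are positive definite for all $\beta,r,s>0$. We write $\|v\|_D^2=v^TDv$, and likewise for $G$.

Given $\mu=(z,\lambda)$, define $T\mu=\mu^+=(z^+,\lambda^+)$ by

$$
\begin{aligned}
\tilde\lambda&=\lambda-\beta(Mz-b),\\
z^+&=\arg\min_w\ \theta(w)-\tilde\lambda^TMw+\tfrac12\|w-z\|_D^2,\\
\lambda^+&=\lambda-\beta(Mz^+-b).
\end{aligned} \tag{7}
$$

The objective is closed, proper, and strongly convex, so $z^+$ exists and is unique. It satisfies

$$
D(z-z^+)+M^T\tilde\lambda\in\partial\theta(z^+). \tag{8}
$$

**Lemma 1.** *Each of the two methods is the iteration $\mu^{k+1}=T\mu^k$, and $T$ is continuous.*

*Proof.* For the FPDM, (7) restates (2). For the SPDM, the penalty term of the $x$-subproblem in (3) equals

$$
\frac\beta2\Big\|A(x-x^k)-\frac{\tilde\lambda^k}\beta\Big\|^2=\frac\beta2\|A(x-x^k)\|^2-(\tilde\lambda^k)^TAx+\text{constant},
$$

and similarly for $y$. This again gives (7).

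The vector $c=Dz+M^T\tilde\lambda$ is affine in $\mu$. For two inputs, (6) and (8) give $\|z_1^+-z_2^+\|_D^2\le(z_1^+-z_2^+)^T(c_1-c_2)$. Hence $z^+$, and with it $\lambda^+$, is a Lipschitz function of $\mu$. $\square$

## 3. Theoretical Results

### 3.1. The Parameter Rules

Both expressions in (4) bound the same operator norm.

**Lemma 2.** *For either method, $\beta\|Md\|^2\le u^2\|d\|_D^2$ for all $d\in\mathbb R^{n+p}$.*

*Proof.* The smallest admissible constant is

$$
\beta\|MD^{-1/2}\|^2=\beta\|MD^{-1}M^T\|\le\beta\|AR^{-1}A^T\|+\beta\|BS^{-1}B^T\|.
$$

The nonzero eigenvalues of $AR^{-1}A^T$ are $\sigma^2/r$ for the FPDM and $\sigma^2/(r+\beta\sigma^2)$ for the SPDM, where $\sigma$ runs over the nonzero singular values of $A$. Both are largest at $\sigma^2=\|A^TA\|$. The same applies to $B$, so the right-hand side equals $u^2$. $\square$

### 3.2. The One-Step Estimate

**Theorem 3.** *For either method, any $\beta,r,s>0$, any $\mu=(z,\lambda)$, and any $\mu^*\in\Omega^*$,*

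$$
\|\mu-\mu^*\|_G^2-\|\mu^+-\mu^*\|_G^2\ \ge\ \|z-z^+\|_D^2+\beta\|Mz-b\|^2-\beta\|M(z-z^+)\|^2. \tag{9}
$$

*Proof.* Put $\tilde\mu=(z^+,\tilde\lambda)$. Apply (6) to (8) and (5). Since $M(z^+-z^*)=(\lambda-\lambda^+)/\beta$, we obtain

$$
0\le(z^+-z^*)^T\big[D(z-z^+)+M^T(\tilde\lambda-\lambda^*)\big]=(\tilde\mu-\mu^*)^TG(\mu-\mu^+).
$$

The function $\varphi(\nu)=\|\mu-\nu\|_G^2-\|\mu^+-\nu\|_G^2$ is affine with gradient $-2G(\mu-\mu^+)$, so this says that $\varphi(\mu^*)\ge\varphi(\tilde\mu)$. That inequality is (9), because

$$
\mu-\tilde\mu=\big(z-z^+,\ \beta(Mz-b)\big),\qquad \mu^+-\tilde\mu=\big(0,\ \beta M(z-z^+)\big).\qquad\square
$$

*Remark 4.* For $u<1$, Lemma 2 places $\tilde\mu$ on the $\mu^+$ side of the perpendicular bisector of $\mu$ and $\mu^+$ in the $G$-norm. Monotonicity places every solution at least as far on that side. After expansion, (9) is the estimate of [4, Lemma 2.1] with $\gamma=1$. In the form (9) it has no cross term left to bound.

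### 3.3. The Convergence

**Theorem 5** ([3, Theorem 8]). *Suppose that $\Omega^*\ne\emptyset$ and that $\beta,r,s>0$ satisfy $u<1$. Then, from any starting point, the iterates $\mu^k$ of the FPDM or the SPDM converge to a point of $\Omega^*$.*

*Proof.* By Lemma 2, the right-hand side of (9) is at least

$$
(1-u^2)\|z-z^+\|_D^2+\beta\|Mz-b\|^2\ \ge\ 0. \tag{10}
$$

If this quantity vanishes, then $z^+=z$ and $Mz=b$. In that case $\tilde\lambda=\lambda$, and (8) shows that $\mu\in\Omega^*$. Thus, for all $\mu$ and all $\mu^*\in\Omega^*$,

$$
\|T\mu-\mu^*\|_G\le\|\mu-\mu^*\|_G,\quad\text{with equality only if }\mu\in\Omega^*. \tag{11}
$$

Fix $\mu^*\in\Omega^*$. The closure $K$ of $\{\mu^k\mid k\ge0\}$ is compact by (11), and $T(K)\subset K$ by Lemma 1. Let $\bar\mu$ be a point of $K$ nearest to $\mu^*$ in the $G$-norm. The point $T\bar\mu\in K$ cannot be nearer, so $\bar\mu\in\Omega^*$ by (11).

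Now apply (11) with $\bar\mu$ in place of $\mu^*$. The numbers $\|\mu^k-\bar\mu\|_G$ are nonincreasing, and their infimum is $0$ because $\bar\mu\in K$. Hence $\mu^k\to\bar\mu$. $\square$

*Remark 6.* A reduction to the proximal point algorithm is brief because it quotes the convergence theorem for that algorithm. The quoted theorem already contains a case of Theorem 5: when $A=0$, the $x$-iteration is the proximal point algorithm for $f$ on $\mathcal X$.

Written out in full, that route has a counterpart of Lemma 2 (positivity of the metric) and one of Theorem 3 (the Fejér inequality). It also requires constructing the coupled metric, identifying the step with a resolvent of the primal-dual operator, and showing that the steps vanish and that cluster points are solutions. Here the construction and the identification are absent, and the choice of $\bar\mu$ replaces the rest.

## 4. Consequences and Examples

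### 4.1. The Contraction Inequalities

The quantitative estimates [3, Theorems 3 and 6] follow from (9) with the same constant.

**Corollary 7.** *If $u<1$, then, for either method and every $\mu^*\in\Omega^*$,*

$$
\|\mu^+-\mu^*\|_G^2\le\|\mu-\mu^*\|_G^2-(1-u)\|\mu-\mu^+\|_G^2.
$$

*Proof.* Let $\delta=\|z-z^+\|_D$ and $\varepsilon=\sqrt\beta\,\|Mz-b\|$. By Lemma 2 and the triangle inequality,

$$
\|\lambda-\lambda^+\|/\sqrt\beta=\sqrt\beta\,\|Mz^+-b\|\le\varepsilon+u\delta.
$$

Therefore

$$
(1-u)\|\mu-\mu^+\|_G^2\le(1-u)\big[\delta^2+(\varepsilon+u\delta)^2\big]=(1-u^2)\delta^2+\varepsilon^2-u\big[\varepsilon-(1-u)\delta\big]^2.
$$

This is at most the quantity in (10), so (9) gives the claim. $\square$

*Example 8.* For the SPDM, the matrix printed in [3, (34)] has $\beta\|A^TA\|$ and $\beta\|B^TB\|$ where $G$ has $\beta A^TA$ and $\beta B^TB$. The norm signs must be a misprint, since the contraction inequality fails with them.

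Take $f=g=0$, $\mathcal X=\{(t,t)\mid t\in\mathbb R\}$, $\mathcal Y=\{0\}$, $A=(1\ \ 0)$, $B=0$, $b=0$, $\beta=s=1$, and $r=1/4$. Then $u^2=4/5$ and $0\in\Omega^*$. One step from $z=0$, $\lambda=1$ gives $x^+=(2/3,2/3)$ and $\lambda^+=1/3$. The squared distance to $0$ rises from $1$ to $11/9$ in the printed norm, whereas it falls to $7/9$ in the $G$-norm. The statement of the convergence theorem is unaffected.

### 4.2. The Optimal Range

The bound $4/3$ and its optimality were established in [9] for the proximal augmented Lagrangian method and transferred to the FPDM in [8]. The bound also follows from (9) and the parallelogram law.

**Corollary 9.** *If $\Omega^*\neq\emptyset$ and $u^2<4/3$, then either method converges to a point of $\Omega^*$ from any starting point.*

*Proof.* By Lemma 2, $H=\operatorname{diag}(D-\frac\beta2M^TM,\ \beta^{-1}I)$ is positive definite. Let $e=Mz-b$ and $e^+=Mz^+-b$. For $\mu^*\in\Omega^*$ we have $\|\mu-\mu^*\|_H^2=\|\mu-\mu^*\|_G^2-\frac\beta2\|e\|^2$, and likewise for $\mu^+$. Since $e-e^+=M(z-z^+)$, inequality (9) and Lemma 2 give

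$$
\begin{aligned}
\|\mu-\mu^*\|_H^2-\|\mu^+-\mu^*\|_H^2
&\ge\|z-z^+\|_D^2+\tfrac\beta2\big(\|e\|^2+\|e^+\|^2\big)-\beta\|e-e^+\|^2\\
&=\|z-z^+\|_D^2-\tfrac{3\beta}4\|e-e^+\|^2+\tfrac\beta4\|e+e^+\|^2\\
&\ge\big(1-\tfrac34u^2\big)\|z-z^+\|_D^2+\tfrac\beta4\|e+e^+\|^2.
\end{aligned}
$$

The last expression is nonnegative and vanishes only if $z^+=z$ and $e=0$. Hence (11) holds in the $H$-norm, and the rest of the proof of Theorem 5 applies in that norm. $\square$

*Example 10.* Take $f=g=0$, $\mathcal X=\mathcal Y=\mathbb R$, $A=B=\beta=1$, and $b=0$. Choose $r=s=3/2$ for the FPDM, or $r=s=1/2$ for the SPDM. In both cases $u^2=4/3$ and $D=\frac32I$, and $T$ exchanges $(1,1,-1)$ and $(-1,-1,1)$. Thus Corollary 9 fails at $u^2=4/3$ for both methods.

## 5. Conclusions

When (1) has a primal-dual solution, the convergence of the FPDM and the SPDM under the rules of [3] follows from a matrix norm bound, the monotonicity of a subdifferential, and the choice of a nearest point in a compact set. The same one-step estimate yields the contraction constant of [3] and the optimal range $u^2<4/3$.
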